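# A Short Proof of Nash Regret Guarantees for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nash regret of a bandit algorithm is the gap between the optimal mean reward $\mu^*$ and the geometric mean of the algorithm's per-round expected rewards. We give a short, self-contained proof of the Nash regret guarantee of Sawarni, Pal, and Barman for stochastic linear bandits. For a finite arm set $\mathcal X\subset\mathbb R^d$, a known horizon $T$, and non-negative $\nu$-sub-Poisson rewards with $\nu$ known, we obtain Nash regret
$$O\left(\sqrt{\frac{d\nu\mu^*}{T}}\,\log(T|\mathcal X|)+\frac{\mu^*d\log(2d)}{T}\right).$$
The second term can be dropped if $T\ge d\mu^*/\nu$ or $\mu^*\le\nu$. In general it is unavoidable up to its logarithmic factor.

The proof rests on one observation: when means are non-negative, an optimal design played in random order already earns $\mu^*/(2d)$ per round. Hence phased elimination needs neither a warm-up stage nor the John ellipsoid. For compact arm sets, the same proof replaces the first term by $d\sqrt{\nu\mu^*/T}\log T$.

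## 1 Introduction

Suppose that each round of a bandit problem serves a different person, as in a clinical trial. A small average regret then says little about fairness, because later gains can pay for the poor treatment of early arrivals. Nash regret, introduced by Barman et al. [BKMS23], addresses this by evaluating the expected rewards through their geometric mean, that is, their Nash social welfare. A single round with expected reward zero makes this welfare zero.

Sawarni, Pal, and Barman [SPB23] extended the notion to linear bandits with non-negative, $\nu$-sub-Poisson rewards. Their main theorem, as stated in the supplement to their paper, is that for a finite arm set one can achieve
$$\mathrm{NR}_T=O\left(\sqrt{\frac{d\nu\mu^*}{T}}\,\log(T|\mathcal X|)\right).\tag{1}$$
Their algorithm, LinNash, has two parts. A warm-up randomly interleaves a rounded optimal design with a distribution built from the John ellipsoid. Phased elimination follows, with a separate confidence width for each arm. The analysis uses the theorems of Kiefer–Wolfowitz, John, and Carathéodory, and about a dozen lemmas that distinguish the two parts and treat high and low means separately. The current work shows that most of this structure can be removed.

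### 1.1 Our Contributions and Techniques

We analyze an algorithm that consists of one loop. The proof has four short lemmas and a summation, and uses only linear algebra and Markov's inequality. There are three simplifications.

1. **The design itself protects every round.** An optimal design writes the best arm as a combination of the sampled arms with small coefficients. Since means are non-negative, the sampled arms have average mean at least $\mu^*/(2d)$ (Lemma 3). This one-line argument replaces the whole warm-up.
2. **One width serves all arms.** We bound every variance in terms of $\mu^*$. One tail bound then suffices, and arms with low means need no separate treatment.
3. **Nothing is rounded.** We maximize the determinant over lists of $n$ arms rather than over distributions. Phases then have deterministic lengths, and the Kiefer–Wolfowitz theorem is not needed.

Theorem 1 gives (1) whenever $T\ge d\mu^*/\nu$. It gives (1) for all $T\ge2$ when $\mu^*\le\nu$, which covers rewards in $[0,\nu]$. With no such condition, it gives (1) plus $O(\mu^*d\log(2d)/T)$.

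This loses nothing relative to [SPB23]. No algorithm satisfies (1) for all parameter values (Appendix B). The proof in [SPB23] assumes that $2\sqrt{Td\nu\log(T|\mathcal X|)}\ge d(d+1)$, and it ends with (1) plus a term of order
$$\mu^*\log(2d)\sqrt{d\nu\log(T|\mathcal X|)/T}.\tag{2}$$
Under that assumption, our additional term is at most (2).

Changing the algorithm is necessary to obtain (1): the warm-up of LinNash can cost more than (1), even when $\mu^*=\nu=1$ (Appendix B). For completeness, Appendix A also gives a short analysis of LinNash itself, valid when its warm-up has length at least $\max\{6d(d+1),72\log T\}$. The main proof uses neither appendix.

Finally, changing one parameter extends the result to compact arm sets (Theorem 2). The leading term is then linear in $d$, compared with $d^{5/4}$ in [SPB23].

### 1.2 Other Related Work

The closest later work is by Sarkar, Pandey, and Ray Chowdhury [SPR26]. They obtain Nash regret $O(\sigma d\log T/\sqrt T)$ for $\sigma$-sub-Gaussian rewards with non-negative means, bounded arms and parameter, and large enough $T$. Thus linear dependence on $d$ is already known in that model. Their algorithm keeps the John ellipsoid warm-up and adds an adaptive rule for ending it. Their theorem does not cover Poisson rewards or give the finite-arm rate (1).

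Several of our ingredients are known.

- Phased elimination and the covering argument of Section 4 are textbook methods [LS20, Chapters 20–22]. See [Wan26] for a sharp analysis of average regret.
- Lemma 1 is the standard analysis of Fedorov's exchange method [Fed72, MSTX19]. Representing arms with small coefficients is also the idea behind barycentric and volumetric spanners [AK08, HK16].
- Estimate-dependent widths, and the split of the geometric mean into early and late rounds, come from [BKMS23, SPB23].
- Randomly ordered exploration is used for welfare objectives in multi-armed bandits in [SDR26].

To our knowledge, the observation that the design makes the warm-up unnecessary is new.

## 2 Problem Formulation and Preliminaries

The algorithm is given a horizon $T\ge2$, a parameter $\nu>0$, and a compact arm set $\mathcal X\subset\mathbb R^d$. By passing to a subspace, we assume that $\mathcal X$ spans $\mathbb R^d$, so $|\mathcal X|\ge d$. For an unknown $\theta^*\in\mathbb R^d$, write $\mu(z)=\langle z,\theta^*\rangle$. Each pull of an arm $x$ returns an independent, non-negative reward $r_x$ with mean $\mu(x)$.

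Let $x^*$ be an optimal arm and $\mu^*=\mu(x^*)$. With $X_t$ denoting the arm pulled in round $t$, the Nash regret is
$$\mathrm{NR}_T=\mu^*-\Big(\prod_{t=1}^T\mathbb E[\mu(X_t)]\Big)^{1/T}.$$
Since $\mathrm{NR}_T\le\mu^*$, we may assume $\mu^*>0$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

### 2.1 Sub-Poisson Rewards

As in [SPB23], the rewards are $\nu$-sub-Poisson:
$$\log\mathbb E[e^{s r_x}]\le\frac{\mu(x)}{\nu}\,(e^{\nu s}-1)\qquad\text{for all }s\in\mathbb R.\tag{3}$$
Poisson rewards satisfy this with $\nu=1$. By convexity of the exponential, all rewards in $[0,\nu]$ satisfy it too.

### 2.2 Optimal Design

Let $A\subseteq\mathcal X$ be nonempty and compact. For a list $x_1,\dots,x_n\in A$, with repetitions allowed, put $V=\sum_i x_ix_i^\top$. Inverses and determinants are taken on $\operatorname{span}(A)$. We call the list a *$\gamma$-design* for $A$ if it spans this space and
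$$A\subseteq E:=\{z\in\operatorname{span}(A):z^\top V^{-1}z\le\gamma\}.$$
In that case, for every $z\in E$, the coefficients $a_i(z)=z^\top V^{-1}x_i$ satisfy
$$z=\sum_i a_i(z)\,x_i,\qquad \sum_i a_i(z)^2=z^\top V^{-1}z\le\gamma,\qquad |a_i(z)|\le\gamma.\tag{4}$$
The identities follow from the definition of $V$, and the last inequality is Cauchy–Schwarz.

**Lemma 1.** *If $n\ge2d$, then any list in $A^n$ that maximizes $\det V$ is a $(2d/n)$-design for $A$.*

*Proof.* Let $k=\dim\operatorname{span}(A)$; the case $k=0$ is trivial. The maximum is positive because $n\ge k$. Fix $z\in A$, and write $h=z^\top V^{-1}z$ and $h_i=x_i^\top V^{-1}x_i$. Note that $\sum_i h_i=\operatorname{tr}(V^{-1}V)=k$. Replacing $x_i$ by $z$ cannot increase the determinant, so
$$1\ge\frac{\det(V+zz^\top-x_ix_i^\top)}{\det V}=(1+h)(1-h_i)+a_i(z)^2.$$
Dropping the square and summing over $i$ gives $(1+h)(n-k)\le n$. Hence $h\le k/(n-k)\le2d/n$. ∎

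Suppose that each entry $x_i$ of a fixed $\gamma$-design is pulled once, with reward $r_i$. The least squares estimate of $\mu(z)$ is $\widehat\mu(z)=\sum_i a_i(z)r_i$. It obeys a standard Bernstein-type bound.

**Lemma 2.** *For every $z\in E$, $B\ge\mu^*$, and $0<u\le2B$,*
$$\mathbb P\{|\widehat\mu(z)-\mu(z)|>u\}\le2\exp\left(-\frac{u^2}{4\nu\gamma B}\right).$$

*Proof.* Write $a_i=a_i(z)$. By (4), the error is $Z=\sum_i a_i(r_i-\mu(x_i))$. Put $s=u/(2\nu\gamma B)$, so that $|\nu sa_i|\le1$. Using independence, (3), and $e^y-1-y\le y^2$ for $|y|\le1$, we get
$$\log\mathbb E[e^{\pm sZ}]\le\sum_i\frac{\mu(x_i)}{\nu}(\nu sa_i)^2\le s^2\nu\gamma B.$$
By Markov's inequality, each tail has probability at most $\exp(s^2\nu\gamma B-su)=\exp(-u^2/(4\nu\gamma B))$. ∎

## 3 Our Algorithm ShuffleNash and Main Results

In this section $\mathcal X$ is finite. Set
$$L=\log(2|\mathcal X|T^2),\qquad b_n=\frac{32\,d\nu L}{n}.$$

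> **Algorithm 1: ShuffleNash**
>
> Initialize $A=\mathcal X$. For $n=2d,4d,8d,\dots$, run the following phase, stopping as soon as $T$ rounds have been played.
>
> 1. Choose a $(2d/n)$-design $x_1,\dots,x_n$ for $A$ (Lemma 1).
> 2. Pull its $n$ entries in uniformly random order.
> 3. From these $n$ rewards, compute $\widehat\mu$ and $M=\max_{x\in A}\widehat\mu(x)$.
> 4. Update $A\leftarrow\big\{x\in A:\ \widehat\mu(x)\ge M-\sqrt{2b_n\max\{M,b_n\}}\big\}$.

Subsection 3.1 gives the lower bound on rewards that we use in early rounds, and Subsection 3.2 gives the one for late rounds. Subsection 3.3 combines them.

### 3.1 Sampling via a Shuffled Design

**Lemma 3.** *Condition on any history at the start of a phase for which $x^*\in A$. Then each round of the phase has expected reward at least $\mu^*/(2d)$.*

*Proof.* The arm pulled in a given round is a uniformly random entry of the design. By (4) and the non-negativity of the means,
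$$\mu^*=\sum_i a_i(x^*)\,\mu(x_i)\le2d\cdot\frac1n\sum_i\mu(x_i).\qquad∎$$

### 3.2 Phased Elimination via a Single Confidence Width

For the phase of length $n$, put $B=\max\{\mu^*,b_n\}$ and $\varepsilon=\frac12\sqrt{b_nB}\le B/2$. Call a completed phase *accurate* if $|\widehat\mu(x)-\mu(x)|\le\varepsilon$ for every arm $x$ that was in $A$ at its start.

With $u=\varepsilon$ and $\gamma=2d/n$, the bound in Lemma 2 equals $2e^{-L}$. Therefore, given any history at the start of the phase,
$$\mathbb P\{\text{the phase is not accurate}\}\le2|\mathcal X|e^{-L}=T^{-2}.\tag{5}$$

**Lemma 4.** *Suppose that the phase of length $n$ starts with $x^*\in A$ and is accurate. Then $x^*$ survives it, and every surviving arm $x$ satisfies $\mu^*-\mu(x)\le3\sqrt{\mu^*b_n}$.*

*Proof.* Accuracy gives $|M-\mu^*|\le\varepsilon\le B/2$, so $\max\{M,b_n\}\in[B/2,3B/2]$. Hence the width subtracted in Step 4 lies in $[2\varepsilon,4\varepsilon]$. The arm $x^*$ survives because $\widehat\mu(x^*)\ge\mu^*-\varepsilon\ge M-2\varepsilon$.

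Every survivor has $\mu(x)\ge M-5\varepsilon\ge\mu^*-6\varepsilon$. If $b_n\le\mu^*$, this is the claim. If $b_n>\mu^*$, the claim follows from $\mu(x)\ge0$. ∎

### 3.3 Main Result

**Theorem 1.** *For every finite arm set $\mathcal X\subset\mathbb R^d$ with non-negative $\nu$-sub-Poisson rewards and every $T\ge2$, Algorithm 1 achieves*
$$\mathrm{NR}_T=O\left(\sqrt{\frac{d\nu\mu^*}{T}}\,\log(T|\mathcal X|)+\frac{\mu^*d\log(2d)}{T}\right).$$
*The second term can be dropped if $T\ge d\mu^*/\nu$ or $\mu^*\le\nu$.*

*Proof.* Put $\kappa=1152\,d\nu L/\mu^*$ and $t_0=2d+4\kappa$. Fix a round $t$, and let $n$ be the length of its phase, so that $t<2n$. By (5), with probability at least $1-1/T$ all earlier phases are accurate. This event is determined before the phase starts, and on it $x^*\in A$ by Lemma 4 and induction. Condition on this event.

- If $t\le t_0$, Lemma 3 gives expected reward at least $\mu^*/(2d)$.
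- If $t>t_0$, there is a previous phase, and $b_{n/2}\le128\,d\nu L/t$. Lemma 4 gives $\mu(X_t)\ge\mu^*(1-\sqrt{\kappa/t})\ge\mu^*e^{-2\sqrt{\kappa/t}}$, since $\sqrt{\kappa/t}\le1/2$.

Outside this event, rewards are still non-negative. Multiplying over $t$ and using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain
$$\Big(\prod_{t=1}^T\mathbb E[\mu(X_t)]\Big)^{1/T}\ge\mu^*\Big(1-\frac1T\Big)\exp\left(-\frac{t_0\log(2d)+4\sqrt{\kappa T}}{T}\right).$$
Since $(1-p)e^{-y}\ge1-p-y$ for $p\in[0,1]$ and $y\ge0$, it follows that
$$\mathrm{NR}_T=O\left(\sqrt{\frac{d\nu\mu^*L}{T}}+\frac{d\nu L\log(2d)}{T}+\frac{\mu^*d\log(2d)}{T}\right).\tag{6}$$
Because $\mathrm{NR}_T\le\mu^*$, the middle term $y$ can be replaced by $\min\{\mu^*,y\}\le\sqrt{\mu^*y}$. Thus
$$\mathrm{NR}_T=O\left(\sqrt{\frac{d\nu\mu^*L\log(2d)}{T}}+\frac{\mu^*d\log(2d)}{T}\right).\tag{7}$$
The stated bound follows from $\log(2d)\le L\le3\log(T|\mathcal X|)$.

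If $T\ge d\mu^*/\nu$, then $\mu^*d/T\le\sqrt{d\nu\mu^*/T}$, so the first term absorbs the second. If $T<d\mu^*/\nu$ and $\mu^*\le\nu$, then $T<d$, and so $\mathrm{NR}_T\le\mu^*\le\sqrt{d\nu\mu^*/T}$. ∎

**Remark (computation).** Step 1 does not require a global maximizer. The $n$ determinant ratios in the proof of Lemma 1 sum to $n+h(n-k+1)-k$. This exceeds $n+1$ when $h>2d/n$ and $n\ge2d$. So, until a spanning list is a $(2d/n)$-design, some swap multiplies its determinant by more than $1+1/n$. For a finite set of rational arms, local search therefore finishes in time polynomial in $n$ and the input length.

## 4 Extension of ShuffleNash to Infinite Arm Sets

Only the union bound (5) needs to change. Throughout this section, designs are selected by a fixed measurable rule.

**Theorem 2.** *For every compact arm set $\mathcal X\subset\mathbb R^d$ with non-negative $\nu$-sub-Poisson rewards and every $T\ge2$, Algorithm 1 with $L=4\log(2\cdot5^dT^2)$ achieves*
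$$\mathrm{NR}_T=O\left(d\sqrt{\frac{\nu\mu^*}{T}}\,\log T+\frac{\mu^*d\log(2d)}{T}\right).$$
*The second term can be dropped if $T\ge d\mu^*/\nu$ or $\mu^*\le\nu$.*

*Proof.* Condition on the history at the start of a phase. The ellipsoid $E\supseteq A$ is the unit ball of a norm in dimension at most $d$. A maximal $1/2$-separated subset $N\subseteq E$ is a $1/2$-net in this norm, and comparing volumes gives $|N|\le5^d$.

The error $f=\widehat\mu-\mu$ is linear, so $\max_E|f|\le\max_N|f|+\frac12\max_E|f|$. The phase is therefore accurate if $\max_N|f|\le\varepsilon/2$. By Lemma 2, this fails with probability at most $2\cdot5^de^{-L/4}=T^{-2}$. The proof of (7) now applies unchanged, as does the argument for dropping its second term.

It remains to simplify (7). We have $L=O(d+\log T)$, so the theorem follows when $\log(2d)\le 2\log T$. Otherwise $T<\sqrt{2d}$, and the second term is already $\Omega(\mu^*)$, so the two-term bound holds trivially. That term can still be dropped in this case. If $T\ge d\mu^*/\nu$, it is at most $\sqrt{d\nu\mu^*/T}\log(2d)=O(d\sqrt{\nu\mu^*/T})$. If $\mu^*\le\nu$, the first term is itself $\Omega(\mu^*)$. ∎

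## 5 Conclusion and Future Work

The coefficient bounds (4) serve two purposes. They control the estimation error, and, when means are non-negative, they keep the expected reward of each round away from zero. This is why one elimination loop suffices for Nash regret. It would be interesting to know whether the factors $\log(2d)$ in (6) are needed, and whether the confidence schedule of [Wan26] can remove the dependence on $\log T$.

## A Regret Analysis of LinNash

Lemma 2 also gives a short analysis of the original algorithm. The definition of that algorithm relies on two classical theorems.

- **Kiefer–Wolfowitz** [LS20, Theorem 21.1]. Every finite $A\subset\mathbb R^d$ has a D-optimal distribution $\lambda$, supported on at most $d(d+1)/2$ arms, with $z^\top(\sum_x\lambda_xxx^\top)^{-1}z\le d$ for all $z\in A$. Hence any list from $A$ that contains each $x$ at least $\lceil\lambda_x\tau\rceil$ times is a $(d/\tau)$-design.
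- **John** [Joh48]. The John ellipsoid $J$ of $\operatorname{conv}(\mathcal X)$, taken in the affine hull and centered at $c$, satisfies $J\subseteq\operatorname{conv}(\mathcal X)\subseteq c+d(J-c)$.

Let $\Lambda=\log(T|\mathcal X|)$ and $\widetilde T=3\sqrt{Td\nu\Lambda}$. LinNash runs stages with parameters $\tau=\widetilde T/3,\ 2\widetilde T/3,\ 4\widetilde T/3,\dots$. Each stage schedules $\lceil\lambda_x\tau\rceil$ pulls of each arm $x$, where $\lambda$ is D-optimal for the surviving set $A$.

The first stage is the warm-up and lasts $\lceil\widetilde T\rceil$ rounds. In each of them, a fair coin chooses between the next scheduled pull and a draw from a distribution on $\mathcal X$ with mean $c$. The latter is always used once the schedule is exhausted. Later stages just play their schedules.

After each stage, with $w=d\nu\Lambda/\tau$ and $W(x)=6\sqrt{w\max\{\widehat\mu(x),0\}}$, the algorithm keeps the arms $x\in A$ for which
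$$\widehat\mu(x)+W(x)\ge\max_{z\in A}\big(\widehat\mu(z)-W(z)\big).$$
This description reads the pseudocode of [SPB23] with three conventions: negative estimates get width zero, the maximum ranges over surviving arms, and inverses are taken on their span.

**Theorem 3.** *For a finite arm set with non-negative $\nu$-sub-Poisson rewards, if $\widetilde T\ge\max\{6d(d+1),72\log T\}$, then LinNash achieves*
$$\mathrm{NR}_T=O\left(\big(1+\mu^*\log(2d)\big)\sqrt{\frac{d\nu\log(T|\mathcal X|)}{T}}\right).$$

*Proof.* Every stage has $w\le w_0:=\sqrt{d\nu\Lambda/T}=\widetilde T/(3T)$. We may assume $\mu^*\ge48^2w_0$, since otherwise $\mathrm{NR}_T\le\mu^*$ suffices. Put $\varepsilon=3\sqrt{\mu^*w}\le\mu^*/16$.

*Accuracy.* The first schedule has at most $\widetilde T/3+d(d+1)/2\le5\widetilde T/12$ pulls. By Hoeffding's inequality, a full warm-up completes it except with probability $e^{-\widetilde T/72}\le1/T$. The arms of a stage are chosen without using that stage's rewards, so we may condition on them and apply Lemma 2 with $B=\mu^*$, $\gamma=d/\tau$, and $u=\varepsilon$. Except with total probability $1/T+2T|\mathcal X|e^{-9\Lambda/4}\le3/T$, every completed stage has error at most $\varepsilon$ on $A$.

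*Elimination.* On this event, suppose that $x^*\in A$. All widths are at most $3\varepsilon$, and any arm with estimate at least $\mu^*/2$ has width at least $\varepsilon$. Hence the upper confidence bound of $x^*$ is at least $\mu^*$, while every lower confidence bound is at most $\mu^*$. So $x^*$ survives. Any survivor has $\widehat\mu(x)\ge\widehat\mu(x^*)-6\varepsilon$, and therefore $\mu^*-\mu(x)\le8\varepsilon\le\mu^*/2$.

A stage lasts at most four times its parameter. So a round $t$ in a stage with parameter $\tau$ has $t\le8\tau$, and the preceding stage has parameter at least $t/16$. After the warm-up, this gives
$$\mathbb E[\mu(X_t)]\ge(1-3/T)\,\mu^*\exp\big(-192\sqrt{d\nu\Lambda/(\mu^*t)}\big).$$

*Warm-up.* Here we repeat the argument of [SPB23]. The point $c-(x^*-c)/d$ lies in $J$, so its mean is non-negative. Thus $\mu(c)\ge\mu^*/(d+1)$, and each warm-up round has expected reward at least $\mu^*/(2d+2)$.

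Multiplying over rounds as in Theorem 1 gives
$$\mathrm{NR}_T\le\frac{\mu^*\big(3+\lceil\widetilde T\rceil\log(2d+2)\big)}{T}+384\sqrt{\mu^*}\,w_0=O\big((1+\mu^*\log(2d))\,w_0\big).\qquad∎$$

## B Examples Concerning the Form of the Bounds

**A term of order $\mu^*d/T$ is necessary.** Let $T\ge d\ge2$, $\mathcal X=\{e_1,\dots,e_d\}$, and $\theta^*=\mu^*e_j$, with deterministic rewards. These rewards satisfy (3) for every $\nu>0$. If $j$ is uniformly random, any algorithm has pulled $e_j$ by round $t$ with probability at most $t/d$. So for some $j$ the average regret is at least $\mu^*\lfloor d/2\rfloor/(2T)$. By AM–GM, the Nash regret is at least as large. Letting $\nu\to0$ shows that (1) cannot hold unconditionally.

**LinNash does not attain (1).** In the same family, take $\mu^*=\nu=1$ and $T=d^4$. The warm-up ignores rewards, so for some $j$ its expected rewards average at most $1/d$. By AM–GM, as $d\to\infty$,
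$$\mathrm{NR}_T\ge1-d^{-\widetilde T/T}=\Omega\big(\sqrt{d/T}\,\log^{3/2}d\big).$$
In contrast, (1) is $O(\sqrt{d/T}\log d)$ here, and Algorithm 1 attains it. Both examples persist if the zero rewards are replaced by sufficiently small positive ones.

**Why Lemma 2 uses $\mu^*$.** Lemma 5 of [SPB23] states a tail bound in terms of $\mu(z)$. It would give $\mathbb P\{\widehat\mu(z)\ge2\mu(z)\}\le e^{-\mu(z)/(3\nu\gamma)}$ whenever all $a_i(z)\le\gamma$. This can fail when some coefficients are negative.

Pull each of $e_1$ and $e_2$ exactly $n$ times, with Poisson rewards of mean $1$. Take $z=e_1-(1-n^{-1/2})e_2$ and $\gamma=1/n$. The stated bound is $e^{-\sqrt n/3}$, but by the central limit theorem the probability tends to $\mathbb P\{\mathcal N(0,2)\ge1\}>0$. Lemma 2 allows coefficients of either sign, so the proofs above are unaffected.
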